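# Optimum Simple Partitions with Few Cut Tasks on Unrelated Processors: A Min–Max Theorem and Mean Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numata solved the linear programming relaxation of scheduling $n$ independent tasks on $m$ unrelated processors by dividing a simplex into $m$ cones with a common apex and cutting the tasks on the boundaries. We ask where the apex should be placed when no cut, or at most $s$ cuts, may be made. We answer this for processing times in general position, with $m$ part of the input. Without cuts, the least attainable schedule length equals the maximum, over all apices, of the smallest load of a closed cone. Computing this length is polynomial-time equivalent to solving mean payoff games. For every fixed $s$ the problem again reduces to these games in polynomial time. When $s$ is part of the input it is NP-hard, and it is W[2]-hard in $s$. Earlier exact methods take time exponential in $m$, even for $s=0$. Applications to due dates, fair division and direct search are discussed.

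## 1. Introduction

Independent tasks $T_1,\dots,T_n$ are to be executed on unrelated processors $P_1,\dots,P_m$. Task $T_i$ takes a positive rational time $\mu_{ij}$ on $P_j$, and the length of a schedule is the largest load of a processor. Minimizing the length is NP-hard, and many algorithms therefore start from assignments in which each task goes where its suitably weighted time is smallest.

Ibarra and Kim [10] ordered the tasks by their time ratios for $m=2$. Lenstra, Shmoys and Tardos [12] rounded a linear programming relaxation. Numata [15] described the relaxation geometrically. Tasks are points of a simplex, an apex $\alpha$ divides the simplex into $m$ cones, and each processor takes the tasks in its cone. He called such a partition *$\alpha$-simple*. He proved that some simple partition has equal loads and that such a partition is an optimum relaxed solution. The loads are equalized by cutting the tasks on the boundaries.

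In this paper we look for the best simple partition when cuts are forbidden or limited in number. Equal loads are then unavailable in general, and linear programming duality no longer certifies optimality.

The closest earlier work is that of Sandomirskiy and Segal-Halevi [17] on fair division, where simple partitions appear as fractionally Pareto-optimal allocations. They minimize the number of cuts under linear fairness constraints by enumeration. On nondegenerate instances this takes $O(n^{m(m-1)/2+2})$ operations for fixed $m$. Misra and Sethia [13] showed that, for unbounded $m$, the version with envy-freeness constraints is NP-complete even with constant degeneracy and no cuts. We know of no exact method for load constraints that avoids exponential dependence on $m$.

In logarithmic coordinates Numata's cones are the sectors of a tropical hyperplane [7]. Tokuyama and Nakano [18] placed the apex so that the sectors contain prescribed numbers of points, which is a transportation problem. Akian, Gaubert, Qi and Saadi [2] placed it so that the boundaries pass close to all points, and proved this equivalent to mean payoff games. Möhring, Skutella and Stork [14] proved such an equivalence for scheduling with AND/OR precedence constraints. None of these problems bounds sums of arbitrary processing times, which is the usual source of NP-hardness in scheduling.

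We show that, in general position, these sums cause no NP-hardness beyond whatever the games contain, as long as the number of cuts is fixed. Section 2 recalls the cones and the games. Section 3 states a min–max theorem, the reductions to games, and two converse results. Section 4 proves them. Section 5 discusses applications, including the running times that follow from recently announced algorithms for the games.

## 2. Preliminaries

First let $m=2$, and suppose the ratios $\mu_{i1}/\mu_{i2}$ strictly increase with $i$. A simple partition without cuts gives an initial segment of the tasks to $P_1$ and the rest to $P_2$. For any $k$, either $P_1$ receives $T_1,\dots,T_k$ or $P_2$ receives $T_k,\dots,T_n$. Hence the length is at least

$$\min\Bigl(\sum_{i\le k}\mu_{i1},\ \sum_{i\ge k}\mu_{i2}\Bigr).$$

This bound comes from placing the apex on $T_k$ and counting $T_k$ in full on both sides. We shall see that bounds of this kind are exact for every $m$.

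For general $m$, let $\mathcal A_{m-1}$ be the unit simplex in $\mathbb R^m$. For $\alpha\ge0$, $\alpha\neq0$, call $\alpha_j/\mu_{ij}$ the *score* of $T_i$ at $P_j$, and put

$$N_j(\alpha)=\{\,i\mid \alpha_j/\mu_{ij}\ge\alpha_k/\mu_{ik}\ \text{ for all }k\,\}.$$

These are the tasks in the $j$-th closed cone of [15]. Only the ratios among the $\alpha_j$ matter, so an *apex* will mean any positive vector. We write $\mu_j(V)=\sum_{i\in V}\mu_{ij}$.

A *max-atom system* is a finite set of inequalities

$$z_u\le\max(z_v,z_w)+c \tag{2.1}$$

in real variables, with integer constants written in binary. In a *mean payoff game*, two players move a token along the arcs of an integer-weighted digraph, and one asks whether the first can keep the long-run average weight nonnegative. Solvability of max-atom systems is polynomial-time equivalent to this problem [14]; see also [1,4]. We call one decision of solvability a *game test*.

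When $v=w$ in every atom, (2.1) is a *difference system*. It is solvable if and only if no simple cycle of its constraint graph has a negative sum of constants; this also holds for real constants. Suppose it is solvable, has $p$ variables, and has integer constants of absolute value at most $C$. Then shortest paths give an integer solution in $[0,pC]^p$.

## 3. Definitions and Theorems

A *partition* is a matrix $X=(x_{ij})\ge0$ with $\sum_jx_{ij}=1$ for all $i$. Its length is $\max_j\sum_i\mu_{ij}x_{ij}$. It is *simple* if, for some apex $\alpha$, $x_{ij}>0$ implies $i\in N_j(\alpha)$. Its number of *cuts* is the number of its positive entries minus $n$. Let

$$\lambda_s=\text{the least length of a simple partition with at most }s\text{ cuts.}$$

A partition without cuts is a *schedule*, written $(V_1,\dots,V_m)$. A schedule is *strict* if, for some apex $\alpha$, we have $V_j=N_j(\alpha)$ for all $j$. No task then lies on a boundary.

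An instance is in *general position* if

$$\prod_{t=1}^{e}\mu_{i_tj_t}\ne\prod_{t=1}^{e}\mu_{i_tj_{t+1}}\qquad(j_{e+1}=j_1) \tag{3.1}$$

for all $e\ge2$, distinct tasks $i_1,\dots,i_e$ and distinct processors $j_1,\dots,j_e$. This standard condition excludes a set of measure zero. It is stronger than the nondegeneracy of [17], which concerns only $e=2$.

In general position every simple schedule is strict, and every simple partition has at most $m-1$ cuts (Lemma 2). By [15], $\lambda_{m-1}$ is then the relaxed optimum. Some such assumption is needed, since on identical processors every schedule is simple and computing $\lambda_0$ is NP-hard. Note also that $\lambda_0$ may exceed the optimum over all schedules.

A *packing constraint* on $P_j$ has the form $\sum_{i\in V_j}w_i\le b$, with nonnegative rational $w_i$ and $b$. A deadline $\mu_j(V_j)\le d_j$ is an example. Each processor may carry any finite list of such constraints. A set satisfying the list of $P_j$ is *acceptable* to $P_j$, and a schedule is acceptable if each $V_j$ is acceptable to $P_j$. We denote the bit length of the input by $L$.

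**Theorem 1.** *For any instance with packing constraints, exactly one of the following holds.*

*(a) There is an acceptable strict schedule.*

*(b) There is an apex $\beta$ such that, for every $j$, the set $N_j(\beta)$ is not acceptable to $P_j$.*

*In particular, in general position,*

$$\lambda_0=\max_{\beta}\ \min_j\ \mu_j\bigl(N_j(\beta)\bigr). \tag{3.2}$$

**Theorem 2.** *For any instance with packing constraints, one can construct in polynomial time a max-atom system that is solvable if and only if an acceptable strict schedule exists. Such a schedule can be found in polynomial time with game tests. In general position, so can $\lambda_0$ and a simple schedule attaining it.*

**Theorem 3.** *Let the instance be in general position. In time $L^{O(s+1)}$, with game tests on systems of size $2^sL^{O(1)}$, one can decide whether a simple partition with at most $s$ cuts meets given deadlines $d_1,\dots,d_m\ge0$. Within the same bounds one can compute $\lambda_s$ and a partition attaining it.*

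**Theorem 4.** *Fix $0<\varepsilon<1/2$. Solving mean payoff games reduces in polynomial time to approximating $\lambda_0$ within a factor $m^{1/2-\varepsilon}$ on instances in general position.*

**Theorem 5.** *When $s$ is part of the input, deciding whether $\lambda_s\le1$ is NP-hard, and W[2]-hard with parameter $s$, even in general position. Under the Exponential Time Hypothesis it cannot be done in time $f(s)L^{o(s)}$ for any computable $f$.*

Theorem 1 is the counterpart, for whole tasks, of Numata's two theorems on equal loads. Theorem 4 shows that the games in Theorem 2 cannot be avoided. Theorem 5 shows that, under the stated hypothesis, the exponent in Theorem 3 must grow linearly in $s$.

## 4. Proofs

### 4.1 Proof of Theorem 1

**Lemma 1.** *Let $\alpha\ge0$, $\alpha\ne0$. Every $\alpha'$ close enough to $\alpha$ satisfies $N_j(\alpha')\subseteq N_j(\alpha)$ for all $j$. If $\alpha$ is positive, giving each task to the first cone that contains it yields a strict schedule.*

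*Proof.* Strict inequalities between scores persist near $\alpha$. For the second claim, replace $\alpha_j$ by $(1-\eta)^j\alpha_j$ with a small $\eta>0$. □

We use two bipartite graphs on the tasks and processors. The graph $G(\alpha)$ has the edges $(i,j)$ with $i\in N_j(\alpha)$, and $G(X)$ has those with $x_{ij}>0$.

**Lemma 2.** *In general position, $G(\alpha)$ is a forest for every apex $\alpha$. Every simple partition $X$ has at most $m-1$ cuts, and satisfies $G(X)=G(\alpha')$ for some apex $\alpha'$.*

*Proof.* Multiplying the equalities between scores around a cycle of $G(\alpha)$ would contradict (3.1). So $G(\alpha)$ is a forest and has at most $n+m-1$ edges.

Let $G(X)\subseteq G(\alpha)$. The remaining edges of $G(\alpha)$ form a forest on the components of $G(X)$. We can therefore number the components so that, for each remaining edge $(i,k)$, the component of $T_i$ precedes that of $P_k$. Multiply $\alpha$ by $(1-\eta)^t$ on the processors of the $t$-th component. For small $\eta>0$ this removes exactly the remaining edges and creates no new ones. □

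*Proof of Theorem 1.* Subsets of acceptable sets are acceptable, and so is the empty set.

Suppose (a) holds with apex $\alpha$, and let $\beta$ be any apex. Choose $j$ to maximize $\alpha_j/\beta_j$. For $i\in N_j(\beta)$ and every $k$,

$$\frac{\alpha_j}{\mu_{ij}}=\frac{\alpha_j}{\beta_j}\cdot\frac{\beta_j}{\mu_{ij}}\ \ge\ \frac{\alpha_k}{\beta_k}\cdot\frac{\beta_k}{\mu_{ik}}=\frac{\alpha_k}{\mu_{ik}}.$$

Thus $N_j(\beta)\subseteq N_j(\alpha)$, so $N_j(\beta)$ is acceptable and (b) fails.

Suppose now that (a) fails, and put

$$\Phi_j=\{\alpha\in\mathcal A_{m-1}\mid N_j(\alpha)\text{ is not acceptable to }P_j\}.$$

By Lemma 1 each $\Phi_j$ is closed. These sets cover the simplex: near an uncovered point there would be a positive uncovered point, and Lemma 1 would give an acceptable strict schedule. Moreover, $\alpha_j=0$ implies $N_j(\alpha)=\emptyset$, and hence $\alpha\notin\Phi_j$.

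So the face spanned by any set $J$ of vertices is covered by the closed sets $\Phi_j$, $j\in J$. The Knaster–Kuratowski–Mazurkiewicz lemma [11] states that such sets have a common point $\beta$. This point is positive, and (b) holds.

Finally, in general position, take the constraints $\mu_j(V_j)\le d$ for a rational $d\ge0$. By Lemma 2, (a) says that $\lambda_0\le d$. Statement (b) says that the right side of (3.2) exceeds $d$. As $d$ is arbitrary, (3.2) follows. □

### 4.2 Proof of Theorem 2

A packing constraint says that enough tasks lie outside a cone, and lying outside a cone is a max-type condition on the apex. We use a monotone circuit to express "enough" by maxima and minima.

The case $m=1$ is trivial, so let $m\ge2$. Scale the times to integers in $[1,M]$. Say that a schedule has *margin* $\delta$ if some $y\in\mathbb R^m$ satisfies

$$y_j-\ln\mu_{ij}\ \ge\ y_k-\ln\mu_{ik}+\delta\qquad(i\in V_j,\ k\ne j). \tag{4.1}$$

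**Lemma 3.** *Every strict schedule has margin $\delta_0=1/(2mM^m)$.*

*Proof.* System (4.1) is a difference system with constants $\ln(\mu_{ik}/\mu_{ij})-\delta$. A simple cycle has at most $m$ arcs. By strictness, the logarithms along it have a positive sum. This sum is the logarithm of a quotient of two integers not exceeding $M^m$, so it is at least $\ln(1+M^{-m})\ge m\delta_0$. □

Put $Q=5/\delta_0$, and compute integers $a_{ij}$ with $|a_{ij}-Q\ln\mu_{ij}|\le1$. This needs only polynomially many digits of each logarithm. For $Z\in\mathbb R^m$ let

$$h_{ij}(Z)=\max_{k\ne j}\,(Z_k+a_{ij}-a_{ik}-3).$$

We say that $Z$ *excludes* $T_i$ from $P_j$ if $Z_j\le h_{ij}(Z)$. We call $Z$ *good* if, for each $j$, the tasks not excluded from $P_j$ form a set acceptable to $P_j$.

**Lemma 4.** *If an acceptable strict schedule exists, so does a good $Z$. Conversely, if $Z$ is good and $|Q\ln\alpha_j-Z_j|\le1/4$ for all $j$, then the strict schedule obtained from $\alpha$ by Lemma 1 is acceptable.*

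*Proof.* Given an acceptable strict schedule, take $y$ from Lemma 3 and put $Z=Qy$. For $i\in V_j$ and $k\neq j$ we get $Z_j-a_{ij}\ge Z_k-a_{ik}+3$. Thus each task is excluded from all processors other than its own, and $Z$ is good.

Conversely, if $Z$ excludes $T_i$ from $P_j$, then for some $k$,

$$Q\ln\frac{\alpha_j}{\mu_{ij}}\le Z_j-a_{ij}+\frac54\le Z_k-a_{ik}-\frac74\le Q\ln\frac{\alpha_k}{\mu_{ik}}-\frac12 .$$

So $N_j(\alpha)$ contains no task excluded from $P_j$, and it is acceptable. □

It remains to express goodness by max-atoms. Consider a constraint $\sum_{i\in V_j}w_i\le b$, scaled to integers, and put $t=\sum_iw_i-b$. If $t\le0$, discard the constraint. Otherwise it requires $f(e_1,\dots,e_n)=1$, where $e_i$ is the truth value of $Z_j\le h_{ij}(Z)$ and

$$f(e)=1\iff\sum_iw_ie_i\ge t.$$

By a theorem of Beimel and Weinreb [3], $f$ has a polynomial-size circuit of binary AND and OR gates. Lemma A1 in the Appendix gives a construction. Replace AND by min and OR by max, and call the resulting real function $\hat f$. The map sending a real $\xi$ to the truth value of $Z_j\le\xi$ turns min into AND and max into OR. Hence the constraint is equivalent to

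$$Z_j\le\hat f\bigl(h_{1j}(Z),\dots,h_{nj}(Z)\bigr). \tag{4.2}$$

Write each $h_{ij}$ with binary max gates as well, and introduce a variable $z_g$ for each input and each gate $g$. Impose the following atoms:

- $z_g\le Z_k+a_{ij}-a_{ik}-3$ for an input with that value;
- $z_g\le\max(z_{g'},z_{g''})$ for a max gate with arguments $g',g''$;
- $z_g\le z_{g'}$ and $z_g\le z_{g''}$ for a min gate;
- $Z_j\le z_g$ for the output.

By induction, in any solution $z_g$ is at most the true value of $g$, so (4.2) holds. Conversely, if (4.2) holds, the true values form a solution. The union of these systems over all constraints has polynomial size, and it is solvable exactly when a good $Z$ exists.

To find a solution, treat the atoms (2.1) in turn. Replace each by $z_u\le z_v+c$ if a game test shows that solvability is kept, and by $z_u\le z_w+c$ otherwise. The result is a solvable difference system with constants of absolute value at most $Q\ln M+5$. Its shortest-path solution has $|Z_j|/Q$ bounded by a polynomial in $L$. A rational apex as in Lemma 4 can therefore be computed in polynomial time, and it gives the schedule.

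In general position, $\lambda_0$ is found by bisection on a common integer deadline in $[0,nM]$. □

### 4.3 Proof of Theorem 3

We guess which tasks are cut, and merge the processors that share them.

A *pattern* is a forest $F$ of task–processor edges in which every task that occurs has degree at least two, and $|F|-|I|\le s$. Here $I$ is the set of tasks that occur. Since $|F|\le2s$, there are at most $(mn+1)^{2s}$ patterns.

Fix a pattern. Its components divide the processors into *blocks*, with each isolated processor forming a block of its own. Each block $J$ has at most $s+1$ processors. Let $I_J$ be the set of tasks of $I$ in its component.

As $F$ is a forest, we can choose positive rationals $\beta_j$ of polynomial length such that, for each $i\in I$, the value $\mu_{ij}/\beta_j$ is the same on all edges $(i,j)\in F$. The *merged instance* has one processor for each block, and times

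$$\nu_{iJ}=\min_{j\in J}\mu_{ij}/\beta_j .$$

For $i\in I_J$, let $\Gamma(i,J)$ be the set of neighbours of $T_i$ in $F$. Discard the pattern if these neighbours do not attain the minimum $\nu_{iJ}$. For $i\notin I_J$, let $\Gamma(i,J)$ consist of the first $j\in J$ that attains the minimum.

On the set $V_J$ given to block $J$ we impose

$$|V_J\cap(I\setminus I_J)|\le0,\qquad \sum_{i\in V_J:\ \Gamma(i,J)\subseteq K}\nu_{iJ}\le\sum_{j\in K}\frac{d_j}{\beta_j}\quad(\emptyset\ne K\subseteq J). \tag{4.3}$$

These are at most $2^{s+1}$ packing constraints for each block.

The second family has the following meaning. For $j\in\Gamma(i,J)$ we have $\mu_{ij}=\beta_j\nu_{iJ}$. Distributing each $i\in V_J$ over $\Gamma(i,J)$ within the deadlines is thus a transportation problem, with supplies $\nu_{iJ}$ and capacities $d_j/\beta_j$. By the supply–demand theorem [9], it is feasible exactly when these inequalities hold.

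**Lemma 5.** *A simple partition with at most $s$ cuts meets the deadlines if and only if, for some pattern that is not discarded, the merged instance has a strict schedule satisfying (4.3).*

*Proof.* Take such a strict schedule, with apex $(\gamma_J)$, and put $\alpha_j=\gamma_J\beta_j$ for $j\in J$. Then

$$\gamma_J/\nu_{iJ}=\max_{j\in J}\alpha_j/\mu_{ij}, \tag{4.4}$$

and every member of $\Gamma(i,J)$ attains this maximum. Solving the transportation problems therefore gives a simple partition with apex $\alpha$ that meets the deadlines. It has at most $|F|-|I|\le s$ cuts.

Conversely, let $X$ be a partition as in the statement. By Lemma 2, $G(X)=G(\alpha)$ for some apex $\alpha$, and this graph is a forest. Its edges at the cut tasks form a pattern $F$. The ties along $F$ force $\alpha_j=\gamma_J\beta_j$ on each block, for some $\gamma_J>0$.

The processors of highest score for a task are exactly its neighbours in $G(X)$, and they lie in one block $J$. By (4.4), they are exactly the processors of $J$ that attain $\nu_{iJ}$. So the pattern is not discarded, these neighbours form $\Gamma(i,J)$, and $\gamma$ defines a strict schedule of the merged instance. Each cut task goes to its own block, and $X$ itself solves the transportation problems. Hence (4.3) holds. □

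Apply Theorem 2 to each pattern. Its assertions about strict schedules do not require the merged instance to be in general position. This decides the question and produces a partition.

To compute $\lambda_s$, take all deadlines equal. For a fixed pattern and merged schedule, the least feasible deadline is the largest quotient of a left side in the second family of (4.3) by the corresponding $\sum_{j\in K}1/\beta_j$. All these quotients have denominators at most a computable integer $\Delta$ of polynomial length.

For each pattern that admits a solution, bisect the deadline until the interval is shorter than $\Delta^{-2}$. The interval then contains only one such quotient, so the last schedule found is optimum for that pattern. Take the best pattern and solve its transportation problems at the least feasible deadline. □

### 4.4 Proof of Theorem 4

Take a max-atom system with $q$ atoms and $p\le3q$ variables. Let $C$ be one more than the largest absolute value of a constant, and put

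$$K=(3q)^{\lceil1/\varepsilon\rceil},\qquad \eta=\frac1{4pC},\qquad \zeta=\frac{\eta}{10p}.$$

There is a processor $P_u$ for each variable $z_u$. For each atom $a$, say $z_u\le\max(z_v,z_w)+c_a$, we add a task $D_a$, tasks $U_{a,r}$ and processors $P_{a,r}$, for $r=1,\dots,K^2$. The *nominal* times are as follows.

- $U_{a,r}$ takes $1$ on $P_{a,r}$ and $1/K$ on $P_u$.
- $D_a$ takes $K$ on each $P_{a,r}$, and $\exp\bigl(-\eta(c_a+\frac1{2p})\bigr)$ on $P_v$ and on $P_w$.
- Every other time is $2K$.

By rational approximation and Lemma A2, we compute actual times in general position whose logarithms are within $\zeta$ of the nominal ones. Below, $y$ denotes the logarithm of the apex, and we compare logarithms of scores.

*If the system is solvable, then $\lambda_0\le2q$.* Fix a solution and keep a larger argument in each atom. This gives a solvable difference system, so there is a solution with $0\le z_u\le pC$. Put

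$$y_u=\eta z_u,\qquad y_{a,r}=\ln K+\eta z_u+\frac{\eta}{4p},$$

where in the second formula $z_u$ is the left side of $a$.

The nominal log-score of $U_{a,r}$ at $P_{a,r}$ is positive and exceeds that at $P_u$ by $\eta/(4p)$. The nominal log-score of $D_a$ is $\eta z_u+\eta/(4p)$ at each $P_{a,r}$, and at least $\eta z_u+\eta/(2p)$ at one of $P_v,P_w$. Every entry $2K$ gives a log-score of at most $5/16-\ln2<-1/3$.

Since $2\zeta<\eta/(4p)$, the task $U_{a,r}$ lies only in the cone of $P_{a,r}$, and $D_a$ lies only in the cones of $P_v$ or $P_w$. All these actual times are at most $e^{1/4+\zeta}<2$. So Lemma 1 gives a simple schedule of length at most $2q$.

*If $\lambda_0<K/2$, then the system is solvable.* Take a simple schedule of length less than $K/2$, with logarithmic apex $y$. It uses no entry of nominal time $K$ or $2K$. So $D_a$ is on some $P_{v(a)}$ with $v(a)\in\{v,w\}$.

The $K^2$ tasks $U_{a,r}$ cannot all be on $P_u$, so one of them is on its own $P_{a,r}$. For this $r$, simplicity gives

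$$y_u+\ln K\le y_{a,r}+2\zeta,\qquad y_{a,r}-\ln K\le y_{v(a)}+\eta\Bigl(c_a+\frac1{2p}\Bigr)+2\zeta .$$

Adding these, we obtain

$$\frac{y_u}{\eta}\le \frac{y_{v(a)}}{\eta}+c_a+\frac9{10p}.$$

Hence every simple cycle of the difference system $z_u\le z_{v(a)}+c_a$ has sum at least $-9/10$. The sum is an integer, so it is nonnegative. This difference system is therefore solvable, and so is the original system.

Finally, $m=p+qK^2\le4qK^2$ and $K^{2\varepsilon}\ge9q^2$. Therefore

$$2q\,m^{1/2-\varepsilon}\le4q^{3/2}K^{1-2\varepsilon}<K/2,$$

and an approximation within $m^{1/2-\varepsilon}$ distinguishes the two cases. □

### 4.5 Proof of Theorem 5

We reduce from Hitting Set. Given $r\ge1$ nonempty subsets of $\{1,\dots,q\}$, this problem asks whether some set of at most $s$ elements meets them all. It has all the hardness properties in the theorem; see [6]. It suffices to construct, in polynomial time, an instance whose least number of cuts equals the least size of a hitting set.

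Use processors $P_0$ and $P_e,P'_e$ for $e=1,\dots,q$, so that $m=2q+1$. Put $g=4mr+2$, $\Omega=4m^2g$ and $\zeta=1/(4g)$. The deadline is $m-\frac12$ for $P_0$ and $g+\frac12$ for the others. The tasks and their nominal times are as follows.

- $B_e$ takes $g$ on $P_e$ and on $P'_e$.
- $R_e$ takes $1$ on $P_e$ and on $P_0$, and $R'_e$ takes $1$ on $P'_e$ and on $P_0$.
- For each given set $S$, the task $Y_S$ takes $m$ on $P_0$ and $2m$ on each $P_e$ with $e\in S$.
- Every other time is $\Omega$.

By Lemma A2, we reach general position by increasing each time by a factor of at most $1+\zeta$.

Let $H$ be a hitting set. Give $P_0$ the apex coordinate $1$. For $e\notin H$, give $P_e$ and $P'_e$ the coordinate $1/2$. For $e\in H$, give $P_e$ the coordinate $3$, and give $P'_e$ the coordinate at which $B_e$ ties; it is within a factor $1+\zeta$ of $3$.

Entries $\Omega$ have scores below $4/\Omega<1/(4g)$, which are never the highest. The tasks $R_e,R'_e$ go to $P_e,P'_e$ if $e\in H$, and to $P_0$ otherwise. Each $Y_S$ goes to some $P_e$ with $e\in S\cap H$. Halve $B_e$ for $e\in H$, and assign all other tasks whole.

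The nominal load is at most $m-1$ on $P_0$, and at most $g=g/2+1+2mr$ on every other processor. The perturbation adds at most $1/4$. So the deadlines are met with $|H|$ cuts.

Conversely, let a simple partition with apex $\alpha$ meet the deadlines. The total fraction of any task placed on entries $\Omega$ is at most

$$\frac{m(g+\frac12)}{\Omega}<\frac1{2m}\le\frac16. \tag{4.5}$$

Processor $P_0$ takes at most a fraction $1-\frac1{2m}$ of $Y_S$. So some $P_e$ with $e\in S$ takes a positive fraction, which implies $\alpha_e\ge2\alpha_0/(1+\zeta)$.

We claim that $B_e$ is cut. Otherwise it lies whole on some $P\in\{P_e,P'_e\}$, and the coordinate of $P$ is at least $2\alpha_0/(1+\zeta)^2$. Let $R$ be the one of $R_e,R'_e$ with nominal time $1$ on $P$. Since $(1+\zeta)^3<2$, its score at $P$ exceeds its score at $P_0$. By (4.5), more than $5/6$ of $R$ is on $P$. The load of $P$ then exceeds $g+\frac12$, a contradiction.

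Thus the elements $e$ for which $B_e$ is cut form a hitting set, whose size is at most the number of cuts.

Finally, divide the times on each processor by its deadline. This preserves general position and the set of simple partitions. Then $\lambda_s\le1$ holds if and only if there is a hitting set of size at most $s$. □

## 5. Application of Theorems

**Running times.** A recent preprint [16] gives a deterministic algorithm for mean payoff games with $2^{O(\log^2L)}$ bit operations, and a later preprint [8] announces strongly polynomial bounds. We have not checked these preprints, and Theorems 1–5 do not depend on them.

Granting the first, $\lambda_s$ is computable in general position in time $2^{O(\log^2L)}$ for each fixed $s$. Granting a polynomial algorithm, it is computable in time $L^{O(s+1)}$, which matches the lower bound of Theorem 5. In particular, the best simple schedule of an instance in general position is then found in polynomial time for any number of processors.

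**Due dates.** Suppose each task has its own nonnegative due date. Sequencing by earliest due date shows that a set is feasible on $P_j$ exactly when, for each due date $t$, its tasks due by $t$ take total time at most $t$. These are packing constraints. So Theorems 1 and 2 also characterize and find strict schedules that meet all due dates.

**Fair division.** Regard $\mu_{ij}$ as the cost of chore $i$ to agent $j$. The simple partitions are exactly the fractionally Pareto-optimal allocations [17], and proportionality is the deadline $d_j=\frac1m\sum_i\mu_{ij}$. For costs in general position, Theorem 3 therefore decides whether a proportional, fractionally Pareto-optimal allocation with at most $s$ sharings exists. Apart from the game tests, the exponent depends only on $s$, whereas in [17] it depends on the number of agents.

**Direct search.** Numata [15] sketched a search that repeatedly shrinks the cone of a most loaded processor. Consider the following version for whole tasks, with integer times in $[1,M]$ and a step $\delta>0$.

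```
step 0: y ← (0, ..., 0)
step 1: form and record the schedule of Lemma 1 at the apex exp(y)
step 2: choose a most loaded processor j; y_j ← y_j − δ; go to step 1
```

Its analysis follows the usual argument for value iteration in energy games [5].

**Proposition 1.** *Within $m(1+\delta^{-1}\ln M)$ decrements, the search records a schedule that is no longer than any schedule of margin $\delta$.*

*Proof.* Let $(V_j^*)$ have margin $\delta$, witnessed by $y^*$ with $\max_jy^*_j=0$. A processor with $y^*_j<-\ln M-\delta$ has no task, and raising its coordinate to $-\ln M-\delta$ preserves (4.1). So we may assume $y^*_j\ge-\ln M-\delta$ for all $j$.

Initially $y\ge y^*$. Suppose $y\ge y^*$ and $y_j<y^*_j+\delta$. Then every $i\in N_j(\exp y)$ satisfies

$$y^*_j+\delta-\ln\mu_{ij}>y^*_k-\ln\mu_{ik}\quad\text{for all }k,$$

so $i\in V_j^*$ by (4.1). Hence, while the current schedule is longer than $(V^*_j)$, a most loaded processor has $y_j\ge y^*_j+\delta$, and step 2 preserves $y\ge y^*$. This allows at most $1+\delta^{-1}\ln M$ decrements of each coordinate. □

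By Lemmas 2 and 3, the choice $\delta=\delta_0$ reaches $\lambda_0$ in general position, although the bound on the number of steps is then exponential.

## 6. Conclusion

For instances in general position, Numata's division of the simplex retains an exact duality when tasks cannot be cut. The optimum length is certified by an apex all of whose closed cones carry at least that load, and mean payoff games take the place of linear programming. A fixed number of cuts can be handled in the same way, while minimizing the number of cuts is at least as hard as Hitting Set. Our reduction uses the binary digits of the processing times, and we do not know whether a strongly polynomial reduction exists.

## Appendix

**Lemma A1** (cf. [3]). *Let $w_1,\dots,w_n$ be nonnegative integers and let $t$ be an integer with $0<t\le\sum_iw_i<2^B$. A circuit of $O(Bn^2)$ binary AND and OR gates that decides $\sum_iw_ie_i\ge t$ for $e\in\{0,1\}^n$ can be built in polynomial time.*

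*Proof.* Put $w_0=2^B-t$ and $e_0=1$. Define the carries

$$c_b=\Bigl\lfloor2^{-b}\sum_{i=0}^n(w_i\bmod2^b)\,e_i\Bigr\rfloor\in\{0,\dots,n\}.$$

The required condition is $c_B\ge1$. We have $c_0=0$ and

$$c_{b+1}=\Bigl\lfloor\frac12\Bigl(c_b+\sum_{i\in W_b}e_i\Bigr)\Bigr\rfloor,$$

where $W_b$ is the set of $i$ for which the binary digit of $2^b$ in $w_i$ is $1$.

Represent $c_b$ in unary. Sort its digits, together with the $e_i$ for $i\in W_b$, into decreasing order by a network of $O(n^2)$ comparators. Each comparator is one AND gate and one OR gate. The outputs in even positions represent $c_{b+1}$ in unary. Constant inputs can be eliminated because the function is not constant. □

**Lemma A2.** *Given a positive rational matrix $(\nu_{ij})$ and a rational $\zeta>0$, one can compute in polynomial time a matrix in general position with $\nu_{ij}\le\mu_{ij}\le(1+\zeta)\nu_{ij}$.*

*Proof.* After a common scaling, the $\nu_{ij}$ are integers in $[1,M]$. Put $\tau=\min(\zeta,M^{-m}/8)$, number the entries $1,\dots,mn$, and multiply the $k$-th entry by $1+\tau^k$.

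The logarithm of the quotient of the two sides of (3.1) is a sum of two terms. The first comes from $\nu$, and is either zero or at least $M^{-m}/2$ in absolute value. The second is a signed sum of numbers $\ln(1+\tau^k)$ with distinct $k$, so its absolute value is at most $2\tau\le M^{-m}/4$. It is nonzero, because

$$\ln(1+\tau^k)\ge\tau^k/2>\sum_{l>k}\tau^l.$$

Hence the total is nonzero. □
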